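\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cone}{cone}

\title{When Box-TDI Polyhedra Fail to Be Equitably Subpartitionable, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lancini and Pisanu found a four-dimensional box-TDI parallelotope with no equitably subpartitionable (ESP) description. We determine all simple box-TDI polyhedra with no such description: at some vertex, their edge directions contain a sign pattern of order four or six. The pattern of order four is their example, and order six is also needed. We then show that the ESP inequalities can fail by $\lfloor n/2\rfloor$ in dimension $n$, which is the exact worst case for simple box-TDI polyhedra and for totally equimodular matrices. Finally, deciding whether a simple polytope has an ESP description is co-NP-complete, even when it is known to be integer and box-TDI.
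\end{abstract}

\section{Introduction}
In this work we study the gap between box-total dual integrality and equitable subpartitionability, a combinatorial property used to establish it.

A rational system is \emph{totally dual integral} (TDI) if every integer objective with a finite optimum has an integer optimal dual solution. It is \emph{box-TDI} if it stays TDI whenever rational bounds are imposed on the variables, and the polyhedra described by such systems are also called \emph{box-TDI}. See \cite{Sch,survey} for background.

Equitable subpartitionability (ESP) asks that every sum of rows can be halved, up to rounding, without increasing the right-hand side. It originates with Ding and Zang~\cite{DZ}. Ding, Tan, and Zang~\cite{DTZ} proved that ESP systems with integer matrices are box-TDI.

Lancini and Pisanu~\cite{LP1} showed that a box-TDI polyhedron may have no ESP description at all. They related ESP descriptions to \emph{balanced} normal cones, and built a counterexample from any nonsingular totally equimodular (TE) matrix whose rows generate a cone that is not balanced. They exhibited one such matrix $\Gamma$, of order four, and conjectured that testing balancedness is co-NP-complete. Their extended account~\cite{LP2} gives counterexamples in every dimension at least four and a characterization by the integer decomposition property. It also proves that the existence of an ESP description is co-NP-complete for dominants of fractional edge-covering polytopes, which need not be box-TDI.

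We strengthen their theorem in three ways.
\begin{itemize}
\item We find all simple counterexamples. A simple box-TDI polyhedron has an ESP description if and only if its edge directions at each vertex avoid certain submatrices of order four and six (Corollary~\ref{cor:simple}). In particular, the matrices to which the construction of~\cite{LP1} applies can be recognized in polynomial time.
\item We measure the failure by the rounding error that a TDI description must allow, which we call the \emph{defect}. An ESP description exists exactly when the defect is $1$. For simple box-TDI polyhedra and for polyhedra with a TE matrix, the largest defect in $\R^n$ is $\lfloor n/2\rfloor$. Moreover, there is no counterexample of any kind in $\R^3$ (Theorem~\ref{thm:defect}).
\item The existence of an ESP description is co-NP-complete for simple integer polytopes with a TE matrix, where it is even hard to tell defect $1$ from defect $(1/2-\varepsilon)n$ (Theorem~\ref{thm:hard}). We also prove the hardness half of the conjecture of~\cite{LP1} (Theorem~\ref{thm:cones}).
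\end{itemize}
Our proofs use the structure theory of TE matrices of Chervet, Grappe, and Vall\'ee~\cite{CGV}, Grappe and Vall\'ee~\cite{GV}, and Choi and Vall\'ee~\cite{CV}.

\paragraph{Outline.}
Section~\ref{sec:prel} contains the definitions and the results we rely on. Section~\ref{sec:cones} characterizes balanced simplicial cones. Section~\ref{sec:worst} bounds the defect, and Section~\ref{sec:rec} treats recognition.

\section{Preliminaries}\label{sec:prel}
All polyhedra are rational and nonempty, those named $P$ lie in $\R^n_{\ge0}$, and all systems have integer matrices. A polyhedron is \emph{simple} if it is full-dimensional and each vertex lies on exactly $n$ facets. We write $N_P(v)$ for the cone of objectives maximized over $P$ at $v$, $\|\cdot\|$ for the maximum norm, and $[n]=\{1,\dots,n\}$. We identify a matrix with the family of its rows.

For a multiset $\Lambda$ of rows of $Ax\le b$, let $d_\Lambda$ and $b(\Lambda)$ be the sums of their left- and right-hand sides. Given an integer $k\ge1$, the system $Ax\le b$, $x\ge0$ is \emph{$k$-ESP} if for every $\Lambda$ there are multisets of rows $\Lambda_1,\Lambda_2$ with
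\[
b(\Lambda_1)+b(\Lambda_2)\le b(\Lambda),\qquad
d_{\Lambda_1}+d_{\Lambda_2}\ge d_\Lambda,\qquad
d_{\Lambda_1},d_{\Lambda_2}\ge \tfrac12(d_\Lambda-k\one).
\]
The case $k=1$ is the ESP property. The \emph{defect} of $P$ is the least $k$ such that some TDI system describing $P$ is $k$-ESP. Since ESP systems are TDI~\cite{DTZ}, $P$ has an ESP description if and only if its defect is $1$.

A \emph{split} of an integer vector $z$ of a cone $C$ is an integer vector $d\equiv z\pmod 2$ with $z\pm d\in C$. It writes $z$ as the sum of the integer vectors $(z\pm d)/2$ of $C$. The cone is \emph{$k$-balanced} if each of its integer vectors has a split of norm at most $k$, and \emph{balanced} if it is $1$-balanced. The next statement adapts the argument given for $k=1$ in~\cite{LP1,LP2}.

\begin{proposition}\label{prop:normal}
The defect of $P$ is at most $k$ if and only if $N_P(v)$ is $k$-balanced for every vertex $v$.
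\end{proposition}
\begin{proof}
Take a TDI $k$-ESP description and an integer $z\in N_P(v)$. An integer dual optimum gives $\Lambda$ with $d_\Lambda\ge z$ and $b(\Lambda)=z^\top v$. Then
\[
z^\top v\ge b(\Lambda_1)+b(\Lambda_2)\ge(d_{\Lambda_1}+d_{\Lambda_2})^\top v\ge z^\top v .
\]
Hence both $d_{\Lambda_i}$ lie in $N_P(v)$, and their sum exceeds $z$ only in coordinates $j$ with $v_j=0$. For these, $-e_j\in N_P(v)$. Put $\ell=\lceil(z-k\one)/2\rceil$. As $d_{\Lambda_i}\ge\ell$ and $2\ell\le z$, we can lower those coordinates to obtain integer vectors $z_1,z_2\ge\ell$ of $N_P(v)$ with sum $z$. They satisfy $|z_1-z_2|\le z-2\ell\le k\one$.

Conversely, for each vertex $v$ take a finite set generating $N_P(v)\cap\Z^n$ by nonnegative integer combinations, and write $h^\top x\le h^\top v$ for each of its members $h$. Together with $x\ge0$, this is a TDI description of $P$. Given $\Lambda$, choose $v$ with $d_\Lambda\in N_P(v)$, and a split $d$ of $d_\Lambda$ with $\|d\|\le k$. The vectors $(d_\Lambda\pm d)/2$ are sums of rows tight at $v$, whose right-hand sides add up to $d_\Lambda^\top v\le b(\Lambda)$.
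\end{proof}

A matrix is \emph{totally unimodular} (TU) if all its minors are $0,\pm1$. We use the following classical facts; see~\cite{Cam} and \cite[Chapter~19]{Sch}.

\begin{theorem}[Ghouila-Houri; Camion]\label{thm:TU}
\leavevmode
\begin{enumerate}
\item[(a)] A matrix is TU if and only if every set of its rows can be signed so that the sum is a $0,\pm1$ vector. The same holds for columns.
\item[(b)] A minimally non-TU $0,\pm1$ matrix is square, has determinant $\pm2$, and has an even number of nonzero entries in each row and column.
\item[(c)] Two TU matrices with the same support differ by sign changes of rows and columns.
\end{enumerate}
\end{theorem}

The cone generated by linearly independent rows of a TU matrix is balanced: its integer vectors have integer coefficients, and (a) applies to the rows with odd coefficient.

A matrix of full row rank is \emph{equimodular} if its nonzero maximal minors have a common absolute value, its \emph{equideterminant}. A matrix is \emph{TE} if every linearly independent set of its rows is equimodular. The rows of a TE matrix can be scaled to $0,\pm1$ vectors. A cone is \emph{box-integer} if its intersection with every integer box is an integer polytope.

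\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:box}
$P$ is box-TDI if and only if its vertex normal cones are box-integer. A full-dimensional simplicial cone is box-integer if and only if its generators form a TE matrix, and if and only if its facet normals do.
\end{theorem}

Balanced cones are box-integer \cite[Corollary~3]{LP2}.

Consider sets of linearly independent $0,\pm1$ vectors. A \emph{lace} is an equimodular set of at least three vectors that is not TU, while its proper subsets are. An \emph{interlace} is a TE set of at least two vectors with a common support. For (a) and (b) below see also \cite[Section~2.1 and Lemma~3.1]{GV}. Part (c) is read off the Hilbert bases in \cite[Lemma~4.1 and Theorem~4.2]{CGV}.

\begin{theorem}[Chervet, Grappe, and Vall\'ee~\cite{CGV}]\label{thm:CGV}
Let $G$ be a set of linearly independent $0,\pm1$ vectors.
\begin{enumerate}
\item[(a)] $G$ is TE if and only if it has a partition into a set $U$, laces, and interlaces, such that every subset containing none of these laces and at most one vector of each of these interlaces is TU. In that case, a subset of $G$ is TU if and only if it is independent modulo $2$.
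\item[(b)] An interlace $T$ has equideterminant $2^{|T|-1}$ (it is \emph{thin}) or $2^{|T|}$ (it is \emph{thick}). Each nonempty proper subset $S$ of $T$ has equideterminant $2^{|S|-1}$.
\item[(c)] Let $G$ be TE and let $\sum_{g\in G}\lambda_g g$ be integer, with $\lambda\ge0$. The partial sum over each part of the partition is integer. The $\lambda_g$ are integer on $U$, and lie in $\frac12\Z$ on laces and thin interlaces. On a thick interlace they all lie in $\frac12\Z$ or are all odd multiples of $\frac14$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Choi and Vall\'ee \cite[Corollary~1.2]{CV}}]\label{thm:CV}
A thick interlace has four or six vectors.
\end{theorem}

\begin{theorem}[{Grappe and Vall\'ee \cite[Theorems~1.1 and~2.8]{GV}}]\label{thm:GV}
Whether a matrix of full row rank is TE can be decided in polynomial time. If $N$ is a nonsingular $0,\pm1$ TE matrix, the partition of the primitive generators of $\{x:Nx\ge0\}$ is obtained from that of $N$ by exchanging laces with thin interlaces of size at least three.
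\end{theorem}

\section{Balanced Simplicial Cones}\label{sec:cones}
An \emph{obstruction} is a square $\pm1$ matrix $[X\mid c]$ of order $r\in\{4,6\}$, where $c$ is a single column, such that:
\begin{enumerate}
\item[(O1)] any two rows of $X$ differ in an even number of positions;
\item[(O2)] $[X\mid\one]$ is nonsingular;
\item[(O3)] $|\det[X\mid c]|=2^{r-1}$.
\end{enumerate}
A matrix \emph{contains} an obstruction if it has one as a submatrix, up to the order of the columns.

\begin{proposition}\label{prop:nec}
If a nonsingular integer matrix $N$ contains an obstruction, then $C=\{x:Nx\ge0\}$ is not balanced.
\end{proposition}
\begin{proof}
Let $S$ be the $r$ rows of $N$ that carry the obstruction. By (O1), for every $\pm1$ vector $y$ the entries of $Xy$ are odd and congruent to each other modulo $4$.

The vectors of $\Z^r$ whose entries have equal parity form a lattice of index $2^{r-1}$. By (O3), the columns of $[X\mid c]$ generate this lattice, which contains $(\one-X\one)/2$. Hence there is an integer $z$ with $Sz=\one$ that is odd exactly on the columns of $X$. Choose an integer $w$ that vanishes on $S$ and is positive on the other rows of $N$. Adding a large even multiple of $w$, we may assume $z\in C$.

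A split $d$ of $z$ of norm at most $1$ is a $\pm1$ vector $y$ on the columns of $X$, and is zero elsewhere. From $z\pm d\in C$ we get $|Xy|\le\one$. Thus $Xy=\one$ or $Xy=-\one$, contrary to (O2).
\end{proof}

The converse needs three lemmas. The first extends the use of Camion's theorem in \cite[Lemma~3.7]{GV}, an idea credited there to Chervet.

\begin{lemma}\label{lem:replace}
Let $T$ be a nonempty set of $0,\pm1$ vectors with a common support, and suppose that $W\cup\{a\}$ is TU for every $a\in T$. If $D$ is a TU matrix with rows in the span of $T$, then $W\cup D$ is TU.
\end{lemma}
\begin{proof}
Join two columns when some row of $W$ is nonzero in both, and call the connected components \emph{blocks}. Fix $a\in T$. For $b\in T$, Theorem~\ref{thm:TU}(c) gives sign changes that turn $W\cup\{a\}$ into $W\cup\{b\}$. They fix $W$, so the column signs are constant on each block, and $b=\pm a$ there. Thus, on each block, every row of $D$ is a multiple of $a$.

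Given a set of columns, sign its part in each block so that the sum in $W\cup\{a\}$ is a $0,\pm1$ vector. In the rows of $D$, each block then contributes zero or, up to sign, one of its own columns. As $D$ is TU, reversing the signs of whole blocks makes the total a $0,\pm1$ vector. Each row of $W$ meets only one block, so Theorem~\ref{thm:TU}(a) applies.
\end{proof}

Applying the lemma to one interlace after another gives the following rule.
\begin{quote}
$(*)$ In the partition of Theorem~\ref{thm:CGV}(a), take $U$, a proper subset of each lace, and a TU matrix in the span of each interlace. Their union is TU.
\end{quote}

\begin{lemma}\label{lem:thin}
Let $G$ be a linearly independent $0,\pm1$ TE set whose partition consists of $U$ and thin interlaces. Then $\cone(G)$ is balanced.
\end{lemma}
\begin{proof}
First let $G=T$ be a thin interlace, and let $r=|T|$. Write the points of its span as $x=\frac12\sum_{a\in T}\xi_a a$. Those with $\xi$ in $L=\{\xi\in\Z^T:\sum\xi_a\text{ even}\}$ are integer, and the lattice generated by $T$ has index $2^{r-1}$ among them. This is the equideterminant of $T$, so they are all the integer points of the span.

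Let $z=\frac12\sum\mu_a a$ be an integer vector of the cone, and let $Q$ be the polytope given by $0\le\xi\le\mu$ and $\lfloor z/2\rfloor\le x\le\lceil z/2\rceil$. Move from $z/2$ towards $0$ until some coordinate $x_j$ in the support of $T$ is integer. The point reached is in $Q$, so $Q$ has a vertex where a bound on $x_j$ is tight. This vertex is determined by fixing $s\ge1$ coordinates of $x$ and $r-s$ coordinates of $\xi$ to integers. By Theorem~\ref{thm:CGV}(b), this system in $\xi$ has determinant $\pm2^{s-1}/2^s=\pm\frac12$. In a basis of $L$, which has index $2$ in $\Z^T$, its matrix is therefore integer with determinant $\pm1$. So the vertex $x$ is integer, and $2x-z$ is a split of norm at most $1$.

In general, Theorem~\ref{thm:CGV}(c) gives $z=\sum_{u\in U}\lambda_u u+\sum_T z_T$, with integers $\lambda_u\ge0$ and integer vectors $z_T\in\cone(T)$. Let $d_T$ be a split of $z_T$ of norm at most $1$. By $(*)$, the vectors $d_T$ and the vectors $u$ with $\lambda_u$ odd form a TU matrix. Every signed sum of them is a split of $z$, and one has norm at most $1$.
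\end{proof}

The determinant of a $\pm1$ matrix of order $r$ is a multiple of $2^{r-1}$. We call the matrix \emph{heavy} if its determinant exceeds $2^{r-1}$ in absolute value.

\begin{lemma}\label{lem:heavy}
A heavy matrix $M$ with no heavy proper submatrix has order $r\in\{4,6\}$ and determinant $\pm2^r$. If $M=[X\mid\one]$, then $X$ satisfies \textup{(O1)}.
\end{lemma}
\begin{proof}
The minors of order $s<r$ are $0$ or $\pm2^{s-1}$. So $M$ is an interlace, necessarily thick, and Theorem~\ref{thm:CV} applies. Now fix a row $x^0$ of $X$, and let $Y$ have the rows $(x-x^0)/2$, for the other rows $x$ of $X$. Up to sign, a minor of $Y$ of order $s$ is $2^{-s}$ times a minor of $M$ of order $s+1$. Thus $Y$ is minimally non-TU, and (O1) follows from Theorem~\ref{thm:TU}(b).
\end{proof}

\begin{theorem}\label{thm:main}
Let $N$ be a nonsingular matrix with primitive integer rows. The cone $C=\{x:Nx\ge0\}$ is balanced if and only if $N$ is TE and contains no obstruction. This can be tested in polynomial time.
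\end{theorem}
\begin{proof}
Balanced cones are box-integer, so necessity follows from Theorem~\ref{thm:box} and Proposition~\ref{prop:nec}. The test uses Theorem~\ref{thm:GV} and inspects the submatrices of order four and six.

For sufficiency, let $z\in C$ be integer. In each interlace $T$ of the partition of $N$, choose a row $a$ minimizing $a^\top z$, and replace $T$ by
\[
T'=\{a\}\cup B,\qquad B=\{(b-a)/2: b\in T\setminus\{a\}\}.
\]
The resulting $0,\pm1$ matrix $N'$ is nonsingular, and $z\in C'=\{x:N'x\ge0\}\subseteq C$. It suffices to prove that $C'$ is balanced.

Let $T^+$ consist of the nonzero columns of $T$ and an additional column $\one$. We claim that if $T^+$ has a heavy submatrix, then $T$ is thick and the submatrix uses all its rows. It is enough to treat a minimal heavy submatrix $M$, say on the rows $S\subseteq T$. If the claim fails, $S$ has equideterminant $2^{|S|-1}$. Then $M$ uses the additional column, so $M=[X\mid\one]$. The columns of $X$ are independent, hence some column $c$ of $S$ makes $[X\mid c]$ nonsingular, with determinant $\pm2^{|S|-1}$. By Lemma~\ref{lem:heavy}, this is an obstruction in $N$. The claim follows.

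Consider a nonzero minor of $T'$ on columns $J$. Let $S$ consist of $a$ and of those $b$ for which the row $(b-a)/2$ is used, and let $S^J$ be its restriction to $J$. Up to sign, the minor is
\[
2^{1-|S|}\det S^J\quad\text{if the row $a$ is used,}\qquad
2^{1-|S|}\det[S^J\mid\one]\quad\text{otherwise.}
\]
By the claim, $T'$ is TU when $T$ is thin. When $T$ is thick, every subset of $T'$ that omits a row of $B$ is TU. In this case $T'$ is equimodular with equideterminant $2$, so its rows are dependent modulo $2$, and the dependency involves all of $B$. There are two cases.
\begin{itemize}
\item The sum of the rows of $B$ is even. Then the maximal minors of $B$ are even, and by Theorem~\ref{thm:TU}(b) they are $0$ or $\pm2$. So $B$ is a lace.
\item The sum of the rows of $B$ is congruent to $a$ modulo $2$. Then every nonzero column of $B$ has an odd number of nonzero entries. A minimally non-TU submatrix of $B$ would use all its rows, so $B$ is TU by Theorem~\ref{thm:TU}(b). Hence $T'$ is a lace.
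\end{itemize}
In both cases $T'$ contains a lace, and every subset of $T'$ not containing it is TU.

These new laces and the laces of $N$ are pairwise disjoint. By $(*)$, every subset of $N'$ containing none of them is TU. By Theorem~\ref{thm:CGV}(a), $N'$ is TE and its partition has no interlace. By Theorem~\ref{thm:GV}, the generators of $C'$ satisfy the hypothesis of Lemma~\ref{lem:thin}, so $C'$ is balanced.
\end{proof}

At a vertex $v$ of a simple polyhedron we have $N_P(v)=\{z:E_vz\le0\}$, where the rows of $E_v$ are the primitive directions of the edges leaving $v$. The negative of an obstruction is an obstruction, so Proposition~\ref{prop:normal} and Theorem~\ref{thm:box} give the following.

\begin{corollary}\label{cor:simple}
A simple box-TDI polyhedron $P$ has an ESP description if and only if $E_v$ contains no obstruction for any vertex $v$.
\end{corollary}

Both orders occur. Consider
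\[
\Omega_4=\begin{pmatrix}
+&+&+&-\\ +&-&-&+\\ -&+&-&+\\ -&-&+&+
\end{pmatrix},\qquad
\Omega_6=\begin{pmatrix}
+&+&+&+&+&+\\ -&-&+&+&+&+\\ +&-&-&+&+&+\\ +&+&-&-&+&+\\ +&+&+&-&-&+\\ -&+&+&+&-&-
\end{pmatrix}.
\]
For $r=4$, conditions (O1) and (O2) force the rows of $X$ to be the four vectors of one parity class of $\{\pm1\}^3$, so $[X\mid\one]$ is a Hadamard matrix. Then (O3) says that $\one^\top c=\pm2$. Hence $\Omega_4$ is the only obstruction of order four, up to permutations and column signs. Its rows are the facet normals of the cone of $\Gamma$ in~\cite{LP1}.

\begin{proposition}
$\Omega_6$ is a TE obstruction that contains no obstruction of order four.
\end{proposition}
\begin{proof}
Write $\Omega_6=[X\mid c]$. Condition (O1) is clear. Subtracting the first row from the others gives $|\det\Omega_6|=32$ and $|\det[X\mid\one]|=64$.

Number the rows $0,\dots,5$. The sets of negative entries of the columns of $[\Omega_6\mid\one]$ are the edges of a pentagon on $\{1,\dots,5\}$, the set $\{5\}$, and the empty set. A Hadamard submatrix on four rows $S$ needs four columns whose traces on $S$ pairwise differ in exactly two elements. If the traces have even size, three of them are pairwise intersecting edges of the pentagon, which is impossible. Otherwise they are four distinct singletons, so $0\notin S$. But then only $\{5\}$ and two edges can have a singleton trace.

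So there is no such Hadamard submatrix, and hence no obstruction of order four. A $\pm1$ matrix of order four and determinant $\pm16$ is Hadamard. By Lemma~\ref{lem:heavy}, $\Omega_6$ thus has no heavy submatrix, and it is TE.
\end{proof}

\section{The Worst Counterexamples}\label{sec:worst}
For even $n\ge4$, let $\Gamma_n$ be the $0,1$ matrix with rows $g_1,\dots,g_n$ whose columns are, in this order, the incidence vectors of
\[
\{j,j+1\}\quad(j\in[n-2]),\qquad \{2,\dots,n-2\}\cup\{n\},\qquad [n].
\]
It is one of Tucker's minimal matrices without the consecutive ones property~\cite{Tuc}, with a column of ones added. Up to permutations, $\Gamma_4$ is $\Gamma$.

\begin{lemma}\label{lem:tucker}
$\Gamma_n$ is nonsingular, $2\Gamma_n^{-1}$ is integer, and deleting any row leaves a TU matrix. For $s\in\{\pm1\}^n$, the cone generated by the vectors $s_ig_i$ is not $k$-balanced for any $k<\frac12\sum_i s_i$.
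\end{lemma}
\begin{proof}
Delete row $i$ and, if $i<n$, move row $n$ to its place. The ones of each column are now consecutive, so the matrix is TU.

Suppose that $\sum\lambda_ig_i$ is integer, and compute modulo $1$. The first $n-2$ columns give $\lambda_i\equiv(-1)^{i+1}\lambda_1$ for $i<n$. The difference of the last two gives $2\lambda_1\equiv\lambda_1+\lambda_{n-1}\equiv0$, and the last gives $\lambda_n\equiv-\lambda_1$. So the $\lambda_i$ are all in $\Z$ or all in $\frac12+\Z$. The same computation with equalities shows that $\Gamma_n$ is nonsingular, and then $2\Gamma_n^{-1}$ is integer.

Every column has an even number of ones, so $z=\frac12\sum s_ig_i$ is integer. By the previous paragraph, its only splits are $\pm z$. Its last coordinate is $\frac12\sum s_i$.
\end{proof}

For the upper bounds, let $z=\sum_i\lambda_ig_i$ be integer, where $\lambda\ge0$ and the $g_i$ are now any linearly independent $0,\pm1$ vectors. If $|\delta_i|\le\lambda_i$ for all $i$ and $d=\sum\delta_ig_i\equiv z\pmod2$, then $d$ is a split of $z$. We start from a \emph{basic} split, in which $\delta_i\in[-1,1]$ and $\lambda_i-\delta_i\in2\Z$. The sign of $\delta_i$ is free when $\lambda_i$ is an odd integer.

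\begin{lemma}\label{lem:upper}
For $n\ge2$, the cone generated by a linearly independent $0,\pm1$ TE set in $\R^n$ is $\lfloor n/2\rfloor$-balanced.
\end{lemma}
\begin{proof}
Let $I$ index the odd integers among the $\lambda_i$, and $J$ the nonintegers. We modify a basic split by even vectors.

Set $\delta_i=0$ on a maximal subset of $I$ whose vectors have an even sum. The other vectors of $I$ are independent modulo $2$, hence TU. Sign them so that their sum has norm at most $1$.

By Theorem~\ref{thm:CGV}(c), $|\delta_i|=\frac12$ on $J$, except on some thick interlaces $T$ on which all $|\delta_i|$ are $\frac14$ or $\frac34$. If two of them are $\frac34$, change both by $\pm1$ so that they become $\frac14$. This changes $d$ by an even vector, since the two rows have the same support. In the end $\sum_T|\delta_i|\le(|T|+2)/4\le(|T|-1)/2$. Thus $e=\sum_J\delta_ig_i$ has norm at most $|J|/2$, and at most $(|J|-1)/2$ if such a $T$ exists.

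It follows that $\|d\|\le n/2$, except possibly when $I$ indexes a single vector $u$, $|J|=n-1$, and $|\delta_i|=\frac12$ on $J$. In that case both $e+u$ and $e-u$ are splits. If both have norm above $n/2$, there are coordinates $p,q$ with $|e_p|=|e_q|=(n-1)/2$ and $e_pu_p>0>e_qu_q$. Fix $i\in J$. The vector $\delta_ig_i$ has the sign of $e$ in both coordinates, so $g_i$ and $u$ have a minor $\pm2$. Hence $g_i\equiv u\pmod 2$ by Theorem~\ref{thm:CGV}(a). Dropping $u$ and reversing the sign of $\delta_i$ gives a split of norm at most $(n-1)/2$.
\end{proof}

\begin{theorem}\label{thm:defect}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Some integer parallelotope in $\R^n_{>0}$ with a TE matrix has defect $\lfloor n/2\rfloor$.
\item[(b)] If $P$ is described by a TE matrix, or is simple and box-TDI, its defect is at most $\lfloor n/2\rfloor$.
\item[(c)] Every box-TDI polyhedron $P$ has defect at most $\max\{1,n-2\}$. In particular, it has an ESP description if $n\le3$.
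\end{enumerate}
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:normal} throughout.

(b) Each vertex normal cone is generated by a TE matrix. By Carath\'eodory's theorem it is a union of cones covered by Lemma~\ref{lem:upper}.

(a) For even $n\ge4$, take an integer translate of $\{x:-2\cdot\one\le\Gamma_nx\le0\}$ and apply Lemma~\ref{lem:tucker} with $s=\one$. For odd $n\ge5$, take the product of the previous example with a unit segment. For $n\le3$, take a cube.

(c) Let $z$ be an integer vector of a vertex normal cone $C$. After changing signs of coordinates, $z\ge0$. The polytope $C\cap[0,1]^n$ is integer and contains a positive multiple of $z$. Hence $z=\sum_{i\le m}\lambda_ig_i$ with $\lambda\ge0$ and linearly independent $0,1$ vectors $g_i\in C$. For $n\le3$ such vectors are always TE, and Lemma~\ref{lem:upper} applies.

Let $n\ge4$. If $\lambda$ is integer, alternating signs give a basic split of norm at most $\lceil n/2\rceil\le n-2$. Otherwise, let $d$ be a basic split and suppose that $|d_j|\ge n-1$ for some $j$. Negating $\delta$ if necessary, we have $d_j\ge n-1$. The numbers $1-\delta_i(g_i)_j$ are nonnegative and sum to $m-d_j\le1$. If one of them is $1$, all the other $\delta_i$ equal $1$, and the integrality of $d$ forces $\delta$ to be integer. If none is, then $(g_i)_j=1$ for all $i$, and $\sum(1-\delta_i)\in\{0,1\}$. The integer vector $\sum(1-\delta_i)g_i$ is then zero or a convex combination of distinct $0,1$ vectors, so again $\delta$ is integer. Both cases contradict the choice of $\lambda$.
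\end{proof}

\section{Recognition}\label{sec:rec}
By Theorem~\ref{thm:main}, a single vertex of a simple polytope is easy to check. Finding a bad vertex is hard.

\begin{theorem}\label{thm:hard}
For simple polytopes given by inequalities, the existence of an ESP description is co-NP-complete. For every fixed $\varepsilon>0$, it is NP-hard to distinguish defect $1$ from defect at least $\max\{2,(\frac12-\varepsilon)n\}$, even for simple integer polytopes given with a TE matrix.
\end{theorem}
\begin{proof}
A vertex that fails the test of Theorem~\ref{thm:main} certifies that no ESP description exists.

For hardness, take an instance of \textsc{Subset Sum} with $m$ positive integers and target $\beta\ge1$. Let $n$ be the least even integer with $n\ge\max\{2m+4,m/\varepsilon\}$, and let $g_1,\dots,g_n$ be the rows of $\Gamma_n$. Put $\sigma_i=(-1)^{i+1}$ for $i<n$ and $\sigma_n=1$, so that $\sum\sigma_ig_i=2e_n$. Let $w_1,w_3,\dots,w_{2m-1}$ be the given integers. Set $w_i=\beta+1$ for the other indices with $\sigma_i=1$, and $w_i=\sum_{j:\sigma_j=1}w_j$ when $\sigma_i=-1$. Define
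\[
Q=\{x:-4w_i\le g_i^\top x\le0\ \ (i\in[n])\},\qquad
Q'=Q\cap\{x:|x_n+2\beta|\le1\}.
\]
The matrix of $Q'$ is TE, since an independent set of its rows is, up to signs, either $\Gamma_n$ or a TU matrix.

The vertex of $Q$ at which the rows in $S\subseteq[n]$ attain their lower bound is integer and has $x_n=-2\sum_{i\in S}\sigma_iw_i$. These values are even, and include $0$ and $-2\beta-2$. So the two new hyperplanes cut $Q$ and avoid its vertices, and $Q'$ is simple. At a new vertex, the tight rows are $\pm e_n$ and $n-1$ signed rows of $\Gamma_n$. They are TU, so this vertex is integer and its normal cone is balanced.

A vertex of $Q$ lies in $Q'$ exactly when $\sum_{i\in S}\sigma_iw_i=\beta$. This sum is at most $0$ if $S$ has an index with $\sigma_i=-1$. Otherwise it exceeds $\beta$ if $S$ uses one of the added weights $\beta+1$. So these vertices correspond to the solutions of the instance. For them $|S|\le m$, and by Lemma~\ref{lem:tucker} their normal cones are not $k$-balanced for $k<n/2-m$.

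The entries of $\Gamma_n^{-1}$ have absolute value at most $1$, so $P=Q'+4(\sum_iw_i)\one$ lies in $\R^n_{\ge0}$. Its defect is $1$ if the instance has no solution, and at least $n/2-m$ otherwise.
\end{proof}

Without simpliciality, even a single cone is hard to check. The reduction below uses the idea of paths with forbidden pairs, due to Gabow, Maheshwari, and Osterweil~\cite{GMO}.

\begin{theorem}\label{thm:cones}
Testing whether a cone is balanced is co-NP-hard, even when the cone is given both by $0,\pm1$ generators and by $0,\pm1$ inequalities.
\end{theorem}
\begin{proof}
Let $H=(V,E)$ be a graph whose vertices are partitioned into pairs $\{j,\bar j\}$, $j\in[p]$. For $y\in\R^p$ put $y_{\bar j}=-y_j$, and define
\[
C=\{(x,y)\in\R^E\times\R^p: x_{uv}\ge\max\{0,y_u\}+\max\{0,y_v\}\ \ (uv\in E)\}.
\]
This takes four linear inequalities per edge. For $u\in V$, let $g_u$ have $x$ equal to the incidence vector of the edges at $u$, have $y_u=1$, and vanish on the other pairs. A \emph{transversal} is a set $R$ with one vertex from each pair. The cone $C$ is the union over all transversals of the cones $C_R=C\cap\{y_u\ge0\ (u\in R)\}$. Each $C_R$ is generated by the unit vectors of $\R^E$ and the $g_u$ with $u\in R$.

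If every transversal induces a bipartite graph, the generators of each $C_R$ are independent and TU, so $C$ is balanced. Suppose instead that a transversal contains an odd cycle $Z$, and let $z=\sum_{u\in Z}g_u$. A split of norm at most $1$ assigns each $u\in Z$ to the half with $y_u=1$. Both halves have $x_{uv}=1$ on each edge $uv$ of $Z$, so $u$ and $v$ go to different halves. This is impossible, and $C$ is not balanced.

Now take a \textsc{3-Sat} formula with $m$ clauses. Create vertices $s_0,\dots,s_m$ and the edge $s_0s_m$. For each literal of clause $i$, add a new path of length $4m$ from $s_{i-1}$ to $s_i$. For every two complementary occurrences of literals, pair an inner vertex of one path with an inner vertex of the other, using no vertex twice. Pair each remaining vertex with a new isolated vertex. The odd cycles consist of $s_0s_m$ and one path per clause. Such a cycle lies in a transversal exactly when no two of its literals are complementary. Hence $C$ is balanced if and only if the formula is unsatisfiable.
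\end{proof}

\section{Conclusions}
For simple box-TDI polyhedra, we have determined when an ESP description exists, how large the defect can be, and the complexity of recognition. Two questions remain open without simplicity. We have not shown that balancedness of an arbitrary cone is in co-NP, which is the other half of the conjecture of~\cite{LP1}. Also, for $n\ge5$, Theorem~\ref{thm:defect} only places the largest defect of an arbitrary box-TDI polyhedron between $\lfloor n/2\rfloor$ and $n-2$.

\begin{conjecture}
For $n\ge2$, every box-TDI polyhedron in $\R^n_{\ge0}$ has defect at most $\lfloor n/2\rfloor$.
\end{conjecture}

\end{document}
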